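# Certified Classifiers with Near-Optimal Robust Risk for Gaussian Mixtures in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate shows what one classifier achieves, but not how far it is from the best possible. We give certificates that come with such a comparison, for Gaussian mixtures with arbitrary means, covariances and weights, and for attacks in an arbitrary norm on $\mathbb R^d$. For $K$ Gaussian classes, a polynomial-time algorithm builds a classifier with a closed-form certificate. Its expected certified error at radius $\epsilon/\Gamma$ is at most $2+\eta$ times the least robust risk of any measurable classifier at radius $\epsilon$, plus $\zeta$. For two classes the factor is $1+\eta$. The loss in radius is $\Gamma=O(\kappa\,\eta^{-6}\log^6(K/\zeta))$. Here $\kappa=O(\log d)$ for every norm, $\kappa=O(\sqrt{\log d})$ for $\ell_1$ and $\ell_\infty$, and $\kappa=O(1)$ for each fixed $\ell_p$ with $1<p<\infty$. The guarantee extends to several components per class and to distributions that are only close to a Gaussian mixture.

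## 1 Introduction

Certified defenses prove that a prediction survives every perturbation in a given ball. When the certified accuracy is low, they do not tell us whether the data or the method is responsible. The question is most pressing outside the Euclidean norm. Under $\ell_\infty$ attacks, for instance, randomized smoothing loses a factor of order $\sqrt d$ in the radius [3, 15].

Pal, Sulam and Vidal [18] relate the existence of robust classifiers to localization of the data distribution. Emmanouilidis, Ding, Nguyen, Loizou and Vidal [8] make this concrete for Gaussian mixture models (GMMs) in pretrained latent spaces. They give an $\ell_2$ certificate for quadratic discriminant analysis, which they call ELLIPS. They leave other threat models open, and note that the optimal robust classifier for a general mixture is unknown.

ELLIPS can be arbitrarily far from that optimum, for the reason identified in [21]. Take the two classes $\mathcal N(\pm(10,t),\mathrm{diag}(1,t^4))$. As $t\to0$, the robust risk of ELLIPS tends to one at every fixed positive radius, while $\mathrm{sign}(x_1)$ is almost perfect at radius $5$. This leads to the following question.

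> *Given a Gaussian mixture and a norm, can we efficiently certify nearly as much robustness as any classifier possesses?*

We show that we can, up to logarithmic factors in the radius.

**Key idea.** We build the classifier together with an attack that explains its failures. The points of one class that we cannot certify are moved a short distance onto a comparable mass of another class. Any competitor that is robustly correct on the first set must be wrong on the second.

**Our approach.** For each pair of components we maximize a concave objective over quadratic polynomials whose gradients are small on average in the dual norm. Duality and the $K$-convexity inequality of Banach space theory turn optimality into a short coupling. We add noise along the displacements of this coupling until the polynomial is almost monotone along it. A minimax rule then turns the polynomials into a certified classifier.

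**Contributions.**

1. *Robust separation of two Gaussians.* In every norm, one efficiently computable quadratic certifies essentially all the mass that cannot be transported onto the other Gaussian (Theorem 3.1).
2. *A closed-form certificate in every norm.* After a change in the prediction rule, the first-order margin of a quadratic is a rigorous certificate, with no curvature term (Theorem 4.1).
3. *Near-optimality among all classifiers.* The certified error is within a factor $2+\eta$ of the optimal robust risk at a polylogarithmically larger radius, whatever the number of classes (Theorem 4.2). For $\ell_\infty$, the dependence on $d$ is the best possible for such certificates (Proposition 4.3).
4. *Approximate structure.* The comparison with the optimum is stable in total variation (Corollary 5.1).

## 2 Preliminaries and Background

### 2.1 Setup & Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and closed balls $\mathbb B(x,r)$. Write $|\cdot|$ for the Euclidean norm and $A^{+\epsilon}=A+\mathbb B(0,\epsilon)$. The letters $c,C$ denote positive absolute constants. A *quadratic* is a polynomial of degree at most two.

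A labelled GMM has $n$ nondegenerate Gaussian components $P_a$, with weights $\pi_a$ and labels $y_a\in[K]$. Let $m$ be the largest number of components that share a label. The setting of [8] is $m=1$, $n=K$.

**Definition 2.1 (Robust risk).** For a Borel classifier $f$, let
$$R_f(\epsilon)=\mathbb P\big(\exists x'\in\mathbb B(x,\epsilon):f(x')\ne y\big),\qquad R^*(\epsilon)=\inf_fR_f(\epsilon).$$
We call $f$ $(\epsilon,\delta)$-robust if $R_f(\epsilon)\le\delta$.

**Definition 2.2 ($K$-convexity constant).** Let $g\sim\mathcal N(0,I_d)$. The constant $\kappa\ge1$ is the least number such that every square-integrable $v:\mathbb R^d\to\mathbb R^d$ satisfies
$$\mathbb E\|Vg\|^2\le\kappa^2\,\mathbb E\|v(g)\|^2,\qquad\text{where }V=\mathbb E[v(g)g^T].$$

Pisier's theorem [19, Chapter 2] gives $\kappa\le C\log(d+1)$ for every norm. For $\ell_p$ with $2\le p<\infty$, Gaussian moment bounds and Minkowski's inequality give
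$$\mathbb E\|Vg\|_p^2\le p\Big(\sum_i(\mathbb Ev_i^2)^{p/2}\Big)^{2/p}\le p\,\mathbb E\|v\|_p^2 ,$$
so $\kappa\le\sqrt p$. A norm and its dual have the same $\kappa$, and all $\ell_p$ norms with $p\ge\log d$ agree within a factor $e$. Hence $\kappa\le C\sqrt{\log(d+1)}$ for all $1\le p\le\infty$.

Running times count real arithmetic operations, random draws, and evaluations of $\|\cdot\|$, $\|\cdot\|_*$ and their subgradients. The input size includes a number $\sigma$ such that the radius, the weights, the covariance eigenvalues and the ratios $\|x\|/|x|$ lie in $[2^{-\sigma},2^\sigma]$, and the means have length at most $2^\sigma$.

### 2.2 Prior Art & Closely Related Works

Optimal robust classifiers are known for special mixtures. Bhagoji, Cullina and Mittal [2] treat two Gaussians with a common covariance in any norm; see also [5]. Pydi and Jog [20] treat two univariate Gaussians with different variances. Dobriban, Hassani, Hong and Robey [6] treat two classes, and three classes with collinear means, with a common covariance. For general distributions the optimum is related to optimal transport [2, 9, 20], but this does not give an efficient classifier in high dimension.

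Awasthi, Dutta and Vijayaraghavan [1] learn binary quadratic classifiers under $\ell_\infty$ attacks with a loss of $O(\sqrt{\log d})$ in the radius. They assume that some quadratic classifier has zero robust error. Lange, Marcussen and Vasilyan [16] give agnostic guarantees for $\ell_2$ attacks under a standard Gaussian marginal, in time $d^{\tilde O(1/r^2)}$ at radius $r$.

For unequal covariances and $\ell_\infty$ attacks, we know of no earlier polynomial-time guarantee against the unrestricted optimum whose radius loss is subpolynomial in $d$, even for two classes. Transferring a Euclidean guarantee to $\ell_1$ or $\ell_\infty$ by comparing norms costs $\sqrt d$.

## 3 Conditions for the Robust Separation of Two Gaussians

Fix a radius $r>0$. The *margin set* of a quadratic $\Phi$ is
$$G(\Phi)=\{x:\Phi(x)>1+r\|\nabla\Phi(x)\|_*\}.$$
Section 4 shows that $G(\Phi)$ and $G(-\Phi)$ can be given opposite labels robustly at radius $r$. The next theorem, our main technical result, chooses $\Phi$ so that the mass left outside these sets obstructs every classifier.

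**Theorem 3.1.** Let $P,Q$ be nondegenerate Gaussians with weights $\alpha,\beta>0$. Let $\eta\in(0,1]$ and $L\ge1$, and put $\epsilon=C\kappa(L/\eta)^6r$. A randomized algorithm, running in time $\mathrm{poly}(d,\sigma,L,1/\eta)$, outputs a quadratic $\Phi$ such that, for every compact $A\subset\mathbb R^d$,
$$\alpha\,\mathbb E\,P\big(A\setminus G(\Phi)\big)\le\beta\,\mathbb E\,Q\big(A^{+\epsilon}\cap G(-\Phi)\big)+\eta\beta\,Q(A^{+\epsilon})+C(\alpha+\beta)e^{-L/4}.\tag{1}$$
The same inequality holds with $(\alpha,P,\Phi)$ and $(\beta,Q,-\Phi)$ exchanged.

Inequality (1) is a form of Hall's matching condition: every part of the uncertified mass of $P$ has enough mass of $Q$ nearby. It matters that $A$ is arbitrary. Adding up bounds on total pairwise errors would lose a factor of the number of classes, and (1) avoids this.

## 4 A Provably Robust Classifier for Attacks in Any Norm

The *polar form* of $\Phi(x)=\frac12x^TMx+w^Tx+k$ is the symmetric bi-affine function
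$$\Phi[u,v]=\tfrac12u^TMv+\tfrac12w^T(u+v)+k=\Phi(u)+\tfrac12\langle\nabla\Phi(u),v-u\rangle.$$
Define
$$\mathrm{score}_\Phi(x)=\min_{u\in\mathbb B(x,r)}\ \max_{v\in\mathbb B(x,r)}\Phi[u,v]=\min_{u\in\mathbb B(x,r)}\Big\{\Phi[u,x]+\frac r2\|\nabla\Phi(u)\|_*\Big\}.$$
This is a convex program even when $M$ is indefinite. For $\ell_1$ and $\ell_\infty$ it is a linear program.

Our classifier, POLAR, is built as follows.

- For each pair $a<b$ with $y_a\ne y_b$, apply Theorem 3.1 to $(\pi_a,P_a)$ and $(\pi_b,P_b)$. Call the output $\Phi_{ab}$, and set $\Phi_{ba}=-\Phi_{ab}$.
- On input $x$, compute $s_{ab}$ within $1$ of $\mathrm{score}_{\Phi_{ab}}(x)$ for each such pair, and set $s_{ba}=-s_{ab}$.
- Output $y_a$ if $s_{ab}>0$ for every $b$ with $y_b\ne y_a$. If no component qualifies, output label $1$.

Two components with different labels cannot both qualify, so the output is well defined.

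### 4.1 Certificate of Robustness

Say that $x$ is *certified with label $y$* if some component $a$ with $y_a=y$ satisfies
$$\Phi_{ab}(x)>1+r\|\nabla\Phi_{ab}(x)\|_*\qquad\text{for all $b$ with }y_b\ne y.$$

**Theorem 4.1 (Robustness certificate).** If $x$ is certified with label $y$, then POLAR outputs $y$ on all of $\mathbb B(x,r)$.

This holds for any choice of quadratics. Its validity depends neither on the data distribution nor on the randomness used in the construction.

### 4.2 Comparison with the Optimal Robust Risk

Let $\mathrm{CertErr}(r)$ be the probability that a sample $(x,y)$ is not certified with label $y$. By Theorem 4.1, $R^*(r)\le\mathrm{CertErr}(r)$. Our main result is a converse.

**Theorem 4.2 (Main result).** Consider any norm and any labelled GMM. Let $r>0$ and $\eta,\zeta\in(0,1]$, take $L=C\log(2n/\zeta)$, and put
$$\Gamma=C\kappa\left(\frac{\log(2n/\zeta)}{\eta}\right)^6 .$$
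POLAR can be built and evaluated in time $\mathrm{poly}(d,n,\sigma,1/\eta,\log(1/\zeta))$. For every Borel classifier $f$,
$$\mathbb E\,\mathrm{CertErr}(r)\le R_f(\Gamma r)+(1+\eta)\,m\,R_f(0)+\zeta,\tag{2}$$
where the expectation is over the construction. In particular, with one Gaussian per class,
$$\mathbb E\,\mathrm{CertErr}(r)\le(2+\eta)R^*(\Gamma r)+\zeta.$$
If $n=K=2$, the factor $2+\eta$ can be replaced by $1+\eta$.

The theorem assumes no separation between the classes and no relation between their covariances. It also gives an existence criterion that can be checked by sampling. If $\mathrm{CertErr}(r)\le\delta$, an $(r,\delta)$-robust classifier exists. Conversely, for $m=1$, the existence of any $(\Gamma r,\delta)$-robust classifier forces $\mathbb E\,\mathrm{CertErr}(r)\le(2+\eta)\delta+\zeta$.

For $\ell_\infty$, no other choice of quadratics improves the factor $\sqrt{\log d}$.

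**Proposition 4.3.** Consider $\ell_\infty$ attacks on the equally weighted classes $\mathcal N(0,I_d)$ and $\mathcal N(0,9I_d)$. Then $R^*(\frac12\sqrt{2\log d})\to0$ as $d\to\infty$. For every quadratic $\Phi_{12}$ and every $r\ge312$, however, $\mathrm{CertErr}(r)\ge1/20$.

## 5 Generalizing to Approximately Gaussian Latent Distributions

The latent distribution of an encoder is at best close to a mixture. The change-of-measure argument of [8] carries Theorem 4.2 over to that case.

**Corollary 5.1.** Let $\mathcal D$ be a labelled distribution within total variation distance $\gamma$ of the GMM used to build POLAR. With all errors measured under $\mathcal D$, every Borel $f$ satisfies
$$\mathbb E\,\mathrm{CertErr}(r)\le R_f(\Gamma r)+(1+\eta)mR_f(0)+\zeta+(2+2m)\gamma.$$

Suppose an encoder is $\Lambda$-Lipschitz from an input metric to the latent norm. Then a latent certificate of radius $r$ is an input certificate of radius $r/\Lambda$. The latent norm may be chosen freely to suit the encoder. The corollary compares POLAR with every possible classification head under latent attacks in that norm.

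## 6 Conclusion

For Gaussian classes, the robustness that any classifier attains can be certified in polynomial time, up to a factor $2+\eta$ in the error and logarithmic factors in the radius. This holds in every norm. The dimension affects the guarantee only through the $K$-convexity constant.

# Supplemental Material

## A Additional Related Work

Several ingredients of the proof come from earlier work. Goldenshluger, Juditsky and Nemirovski [10] design tests by optimizing exponential moments and aggregate them pairwise; quadratic tests appear in [13]. Dupuis and Mao [7] show that a Lipschitz constraint in such a variational formula is dual to a combination of entropy and transport. Lemma C.2 is a version of Csiszár's Pythagorean inequality [4]. Rounding at a random threshold is used in [14, 16].

The gradient certificates of [12] require a bound on the gradient over a whole ball. Theorem 4.1 uses the gradient only at the center.

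## B Limitations

**Loss in the radius.** We do not determine the exact optimum at the same radius. We have not optimized the exponent $6$ or the constants, and we report no experiments. Proposition 4.3 concerns our form of certificate only. Whether every efficient algorithm must lose a factor growing with $d$ remains open, as does the necessity of the factors $2$ and $m$.

**Scope.** The mixture is given as input. Threat models that are not norm balls, such as $\ell_0$, are not covered. Input-space certificates need a proven Lipschitz bound for the encoder.

## C Proof of Theorem 3.1

### C.1 Notation

For a seminorm $p$ and a matrix $W\succeq0$, put $\ell_p(W)=(\mathbb E\,p(W^{1/2}g)^2)^{1/2}$. We drop the subscript when $p=\|\cdot\|$. We use four standard facts; for the first two see [17, Chapter 3].

- **(F1)** If $Z$ is a Gaussian vector with $\mathbb E\,p(Z)^2\le s^2$, then $\mathbb E\exp(c\,p(Z)^2/s^2)\le2$.
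- **(F2)** If $q$ is a quadratic in a Gaussian vector with $\mathbb Eq^2\le s^2$, then $\mathbb E\exp(c|q|/s)\le2$.
- **(F3)** The map $W\mapsto\ell_p(W)$ is increasing and subadditive. This follows from the inequalities of Jensen and Minkowski.
- **(F4)** Jointly Gaussian vectors $U,D$ satisfy $\mathrm{Var}\langle U,D\rangle\le4\,\mathrm{tr}(\mathbb E[UU^T]\,\mathbb E[DD^T])$. This follows from the Gaussian Poincaré inequality.

Let $\mathcal Q$ be the space of quadratics modulo constants. For a pair $(P,Q)$, define
$$J(\varphi)=-\log\mathbb E_Pe^{-\varphi}-\log\mathbb E_Qe^{\varphi}\in[-\infty,\infty).$$
The function $J$ is concave and upper semicontinuous on $\mathcal Q$, and $J(0)=0$. It is smooth on the open set where it is finite. On that set the *tilts*
$$P^\varphi\propto e^{-\varphi}P,\qquad Q^\varphi\propto e^{\varphi}Q$$
are nondegenerate Gaussians.

We call $\varphi$ *balanced* if its constant term is chosen so that $\alpha\mathbb E_Pe^{-\varphi}=\beta\mathbb E_Qe^\varphi$. In that case
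$$\alpha P=ze^{\varphi}P^\varphi,\qquad\beta Q=ze^{-\varphi}Q^\varphi,\qquad z=\sqrt{\alpha\beta}\,e^{-J(\varphi)/2}.\tag{3}$$

If $\nu$ is the average of two nondegenerate Gaussians, then $\|\varphi\|_\nu=(\mathbb E_\nu\|\nabla\varphi\|_*^2)^{1/2}$ is a norm on $\mathcal Q$. Let $\mathcal B(\nu)$ be any compact convex set lying between $\{\|\varphi\|_\nu\le c\}$ and $\{\|\varphi\|_\nu\le C\}$. Section C.5 constructs such sets by sampling.

### C.2 Preparatory Lemmas

**Lemma C.1 (Comparison).** Let $P=\mathcal N(\mu,S)$ and $P'=\mathcal N(\mu',S')$, and let $k=\mathrm{KL}(P\|P')$.

(a) Suppose $t\ge1$, $S\preceq tS'$ and $(\mu-\mu')(\mu-\mu')^T\preceq tS'$. Then $\mathbb E_P\,p(F)^2\le Ct\,\mathbb E_{P'}\,p(F)^2$ for every affine map $F$ and every seminorm $p$.

(b) The hypotheses of (a) hold with $t=C(1+k)$.

(c) If $k\le2$, then $\mathrm{KL}(P'\|P)\le Ck$ and $\mathbb E_P(\log\frac{dP}{dP'})^2\le Ck$.

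*Proof.* (a) Write $F(x)=F(\mu')+T(x-\mu')$ and $s^2=\mathbb E_{P'}\,p(F)^2$. Jensen's inequality gives $p(F(\mu'))\le s$, so $\ell_{p\circ T}(S')\le2s$. By (F3), both $\ell_{p\circ T}(S)$ and $p(T(\mu-\mu'))$ are at most $2s\sqrt t$. The triangle inequality finishes the proof.

(b) Choose affine coordinates in which $P=\mathcal N(0,I)$ and $P'=\mathcal N(u,\mathrm{diag}(1/\lambda_i))$. Then
$$2k=\sum_i(\lambda_i-1-\log\lambda_i+\lambda_iu_i^2).$$
Hence $\lambda_i\le C(1+k)$ and $\sum_i\lambda_iu_i^2\le2k$, as required.

(c) Now every $\lambda_i$ lies in $[c,C]$, so $\sum_i((\lambda_i-1)^2+u_i^2)\le Ck$. The reverse divergence equals $\frac12\sum_i(\lambda_i^{-1}-1+\log\lambda_i+u_i^2)\le Ck$. Under $P$, the log-density has mean $k$ and variance $\sum_i(\frac12(\lambda_i-1)^2+\lambda_i^2u_i^2)\le Ck$. ∎

**Lemma C.2 (Optimality).** Let $\psi$ maximize $J$ over a convex set $\mathcal K\ni0$, and put $\Delta(\varphi)=\mathbb E_{P^\psi}\varphi-\mathbb E_{Q^\psi}\varphi$. Every $\varphi\in\mathcal K$ satisfies
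$$J(\varphi)-J(\psi)\le\Delta(\varphi)\le J(\psi).$$
If also $J(\varphi)>-\infty$, then
$$\mathrm{KL}(P^\psi\|P^\varphi)+\mathrm{KL}(Q^\psi\|Q^\varphi)\le J(\psi)-J(\varphi).$$

*Proof.* The derivative of $J$ at $\psi$ is $\Delta$. Therefore $\Delta(\varphi)\le\Delta(\psi)$ on $\mathcal K$, and in particular $\Delta(\psi)\ge0$. When $J(\varphi)$ is finite, the definition of the tilts gives
$$0\le\mathrm{KL}(P^\psi\|P^\varphi)+\mathrm{KL}(Q^\psi\|Q^\varphi)=J(\psi)-J(\varphi)-\Delta(\psi)+\Delta(\varphi).$$
This proves the entropy bound and the lower bound on $\Delta(\varphi)$. Taking $\varphi=0$ gives $\Delta(\psi)\le J(\psi)$, which proves the upper bound. ∎

**Lemma C.3 (Adding noise).** Let $P_W,Q_W$ be the convolutions of $P,Q$ with $\mathcal N(0,W)$, and let $J_W$ be their objective. Suppose $J_W(\varphi)>-\infty$. Then $J(\varphi)$ is finite, and the loss $\lambda=J(\varphi)-J_W(\varphi)$ has the following properties.

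(a) $\lambda\ge\frac14(\mathbb E_{P^\varphi}+\mathbb E_{Q^\varphi})[\nabla\varphi^TW\nabla\varphi]\ge0$.

(b) If $P^\varphi=\mathcal N(\mu,S)$ and $(P_W)^\varphi=\mathcal N(\mu',S')$, then $S\preceq S'$ and $(\mu-\mu')(\mu-\mu')^T\preceq2\lambda S'$. The same holds for $Q$.

*Proof.* Finiteness of $\mathbb E_Pe^{-\varphi(X+s)}$ does not depend on $s$, and likewise for $Q$. So $J(\varphi)$ is finite.

Let $M=\nabla^2\varphi$, $P^\varphi=\mathcal N(\mu_1,S_1)$ and $Q^\varphi=\mathcal N(\mu_2,S_2)$. Put $u_i=W^{1/2}\nabla\varphi(\mu_i)$ and
$$A_1=W^{1/2}(M-MS_1M)W^{1/2},\qquad A_2=W^{1/2}(M+MS_2M)W^{1/2}.$$
Expanding $\varphi(x+W^{1/2}g)$ for fixed $g$ gives
$$\frac{\mathbb E_Pe^{-\varphi(X+W^{1/2}g)}}{\mathbb E_Pe^{-\varphi}}=e^{-u_1^Tg-\frac12g^TA_1g},\qquad\frac{\mathbb E_Qe^{\varphi(Y+W^{1/2}g)}}{\mathbb E_Qe^{\varphi}}=e^{u_2^Tg+\frac12g^TA_2g}.$$
Both expressions are integrable over a standard Gaussian $g$, so $-I\prec A_1\preceq A_2\prec I$. Integration yields
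$$2\lambda=\big[-\log\det(I+A_1)-\log\det(I-A_2)\big]+u_1^T(I+A_1)^{-1}u_1+u_2^T(I-A_2)^{-1}u_2.$$
The bracket is at least $\mathrm{tr}(A_2-A_1)=\mathrm{tr}(WM(S_1+S_2)M)\ge0$. The other two terms are at least $|u_1|^2/2$ and $|u_2|^2/2$. The two expectations in (a) equal $|u_i|^2+\mathrm{tr}(WMS_iM)$ for $i=1,2$, so (a) follows.

For (b), tilt the law of $(X,g)$ by $e^{-\varphi(X+W^{1/2}g)}$, and put $E=(I+A_1)^{-1}$. Under this law $g\sim\mathcal N(-Eu_1,E)$. Given $g$, we have $X\sim\mathcal N(\mu_1-S_1MW^{1/2}g,S_1)$. The sum $X+W^{1/2}g$ has law $(P_W)^\varphi$. With $T=(I-S_1M)W^{1/2}$, we obtain
$$\mu'=\mu_1-TEu_1,\qquad S'=S_1+TET^T.$$
Finally $Eu_1u_1^TE\preceq(u_1^TEu_1)E\preceq2\lambda E$. The argument for $Q$ is symmetric. ∎

The next lemma says that two Gaussians have a short coupling whenever quadratics with small gradients cannot tell them far apart.

**Lemma C.4 (Coupling).** Let $\tilde P=\mathcal N(\mu_1,S_1)$ and $\tilde Q=\mathcal N(\mu_2,S_2)$ be nondegenerate, with average $\nu$. Suppose that
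$$\mathbb E_{\tilde P}\varphi-\mathbb E_{\tilde Q}\varphi\le B\|\varphi\|_\nu\qquad\text{for all }\varphi\in\mathcal Q.$$
Put $\delta=\mu_1-\mu_2$ and $S=S_1+S_2+2\delta\delta^T$. Let $V$ minimize $\ell(VV^T)$, up to an absolute factor, subject to
$$\tfrac12(VS^{1/2}+S^{1/2}V^T)=S_1-S_2.\tag{4}$$
Set $W=VV^T+\delta\delta^T$. Then $\ell(W)\le C\kappa B$, and there are jointly Gaussian $X\sim\tilde P$ and $Y\sim\tilde Q$ with
$$\mathbb E(X-Y)(X-Y)^T\preceq CW,\qquad\mathbb E\|X-Y\|^2\le C\kappa^2B^2.$$

*Proof.* Testing on linear $\varphi$ gives $\|\delta\|\le B$.

For symmetric $M$, test on $\varphi(x)=\frac12(x-\bar\mu)^TM(x-\bar\mu)$, where $\bar\mu=(\mu_1+\mu_2)/2$. By (F3), $\|\varphi\|_\nu\le\frac32(\mathbb E\|MS^{1/2}g\|_*^2)^{1/2}$. Hence
$$\mathrm{tr}\,M(S_1-S_2)\le3B\,\big(\mathbb E\|MS^{1/2}g\|_*^2\big)^{1/2}.$$
Apply the Hahn–Banach theorem in the space of square-integrable functions of $g$ with values in $(\mathbb R^d,\|\cdot\|_*)$. It gives a field $v$ with $\mathbb E\|v(g)\|^2\le9B^2$ and
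$$\mathrm{tr}\,M(S_1-S_2)=\mathbb E\langle v(g),MS^{1/2}g\rangle\qquad\text{for all symmetric }M.$$
Thus $V_0=\mathbb E[v(g)g^T]$ solves (4), and $\ell(V_0V_0^T)\le3\kappa B$ by Definition 2.2. This proves the bound on $\ell(W)$.

For $t\in[0,1]$, let $\Sigma_t=(1-t)S_2+tS_1+\delta\delta^T$. Then $\Sigma_t\succeq\min(t,1-t)S$. Draw $Z_0\sim\mathcal N(0,\Sigma_0)$ and solve
$$\dot Z_t=\tfrac12VS^{1/2}\Sigma_t^{-1}Z_t.$$
By (4), $\Sigma_t$ solves the linear differential equation satisfied by $\mathrm{Cov}(Z_t)$. So $Z_t\sim\mathcal N(0,\Sigma_t)$.

We have $Z_1-Z_0=V\omega$, where $\omega=\frac12\int_0^1S^{1/2}\Sigma_t^{-1}Z_t\,dt$. The integrand has covariance at most $I/\min(t,1-t)$. Minkowski's inequality therefore gives
$$\mathrm{Cov}(\omega)\preceq\Big(\frac12\int_0^1\frac{dt}{\sqrt{\min(t,1-t)}}\Big)^2I=2I.$$
By sampling from Gaussian conditional laws, we can write $Z_1=X-\mu_1+g_1\delta$ and $Z_0=Y-\mu_2+g_0\delta$. Here $X\sim\tilde P$, $Y\sim\tilde Q$, each $g_i$ is standard normal, and all the variables are jointly Gaussian. Then
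$$X-Y=\delta+V\omega+(g_0-g_1)\delta.$$
Its second moment matrix is at most $3(5\delta\delta^T+2VV^T)$. Its $L^2$ norm is at most $3\|\delta\|+\sqrt2\,\ell(VV^T)$. ∎

### C.3 The Algorithm

Set $\theta=\eta^2/100$ and $\tau=c_0\theta/L$, where $c_0$ is a sufficiently small absolute constant. Rescale the norm so that $r=\tau$. This does not change $\kappa$.

**Phase 1: find where gradients should be measured.** Start from $\mathcal K_0=\{0\}$ and $\chi_0=0$. For $k=0,1,\dots$, let
$$\bar\nu_k=\tfrac12(P^{\chi_k}+Q^{\chi_k}),\qquad\mathcal K_{k+1}=\mathrm{conv}\big(\mathcal K_k\cup\mathcal B(\bar\nu_k)\big),\qquad\chi_{k+1}=\arg\max_{\mathcal K_{k+1}}J.$$
If $J(\chi_{k+1})>L$, output the balanced version of $\chi_{k+1}$ and stop. Otherwise, if $J(\chi_{k+1})\le J(\chi_k)+1$, go to Phase 2 with $\mathcal C_0=\mathcal K_{k+1}$. One of these happens within $L+1$ steps.

**Phase 2: add noise until it has no effect.** Start from $N_0=0$. At step $j$, let $P_j,Q_j$ be the convolutions of $P,Q$ with $\mathcal N(0,N_j)$, and let $J_j$ be their objective. Define
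$$\psi_j=\arg\max_{\mathcal C_j}J_j,\qquad v_j=J_j(\psi_j),\qquad\nu_j=\tfrac12\big(P_j^{\psi_j}+Q_j^{\psi_j}\big).$$
Let $W_j$ be the matrix of Lemma C.4 for these two tilts, and update
$$N_{j+1}=N_j+W_j,\qquad\mathcal C_{j+1}=\mathcal C_j\cap\mathcal B(\nu_j).$$
Stop at the first $j$ with $v_j-v_{j+1}\le\tau^2$. Lemma C.3(a) gives $L\ge v_0\ge v_1\ge\dots\ge0$, so this happens with $j\le L/\tau^2$.

**Output.** Let $\varphi$ be $\psi_{j+1}$, balanced for the pair $(P_j,Q_j)$. Draw $\xi\sim\mathcal N(0,N_j)$ and, independently, $t$ uniform on $[-\eta/10,\eta/10]$. Output
$$\Phi(x)=\frac{\varphi(x+\xi)-t}{\theta}.$$

### C.4 Proof of Inequality (1)

**Step 1: the algorithm stops in Phase 1.** Let $\chi=\chi_{k+1}$ be the output, and put $H=J(\chi)>L$. For $i\le k$ we have $\chi_i\in\mathcal K_{k+1}$ and $J(\chi_i)\ge0$. By Lemma C.2, the tilts of $\chi$ have divergence at most $H$ from those of $\chi_i$. Lemma C.1 then gives $\|\cdot\|_{\bar\nu_{k+1}}\le C\sqrt H\,\|\cdot\|_{\bar\nu_i}$.

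Since $\chi$ lies in the convex hull of the sets $\mathcal B(\bar\nu_i)$, we get $\|\chi\|_{\bar\nu_{k+1}}\le C\sqrt H$. By (3) and (F1),
$$\alpha P\big(G(\chi)^c\big)\le z\,\mathbb E_{P^\chi}e^{1+r\|\nabla\chi\|_*}\le C\sqrt{\alpha\beta}\,e^{-H/2+Cr^2H}\le C\sqrt{\alpha\beta}\,e^{-L/4}.$$
The same bound holds for $\beta Q(G(-\chi)^c)$. This proves both inequalities in this case. From now on, assume that Phase 2 is reached.

**Step 2: the couplings and the noise are short.** In the last step of Phase 1, the objective grew by at most $1$. Lemmas C.2 and C.1 therefore give $\|\cdot\|_{\bar\nu_k}\le C\|\cdot\|_{\bar\nu_{k+1}}$. Since $\bar\nu_{k+1}=\nu_0$, the set $\mathcal C_0$ contains $\{\|\cdot\|_{\nu_0}\le c\}$.

Let $i\le j$ be any two indices of Phase 2. We have $\psi_j\in\mathcal C_i$ and
$$0\le J_j(\psi_j)\le J_i(\psi_j)\le v_i\le L.$$
Consider the three Gaussians
$$P_i^{\psi_i},\qquad P_i^{\psi_j},\qquad P_j^{\psi_j}.$$
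By Lemma C.2, the first has divergence at most $L$ from the second, so Lemma C.1(b) applies to them. Lemma C.3(b) applies to the second and third, with $W=N_j-N_i$ and $\lambda\le L$.

Let $S'$ be the covariance of the third. The covariance of the second is at most $S'$, so that of the first is at most $CLS'$. Both successive differences of means have length at most $C\sqrt L$ in the Mahalanobis norm of $S'$. Hence the first and third satisfy the hypotheses of Lemma C.1(a) with factor $CL$. The same holds for $Q$, and so
$$\|\cdot\|_{\nu_i}\le C\sqrt L\,\|\cdot\|_{\nu_j}.$$

It follows that $\mathcal C_j$ contains $\{\|\cdot\|_{\nu_j}\le c/\sqrt L\}$. Lemma C.2 bounds $\Delta$ by $L$ on $\mathcal C_j$. Thus, at every step, the hypothesis of Lemma C.4 holds with $B=CL^{3/2}$.

From here on, $j$ is the stopping index. By (F3), $\ell(N_j)\le C\kappa L^{5/2}/\tau^2$. Let $(X,Y)$ be the coupling that Lemma C.4 gives for $\tilde P=P_j^{\psi_j}$ and $\tilde Q=Q_j^{\psi_j}$. With $\rho=C\kappa L^3/\tau^2$, fact (F1) gives
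$$\mathbb P(\|\xi\|>\rho)\le e^{-L},\qquad\mathbb P(\|X-Y\|>\rho)\le e^{-L}.\tag{5}$$

**Step 3: $\varphi$ is almost monotone along the coupling.** We have $\varphi\in\mathcal C_j$ and
$$v_j\ge J_j(\varphi)\ge J_{j+1}(\varphi)\ge v_j-\tau^2.\tag{6}$$
Put $h_1=\log(d\tilde P/dP_j^\varphi)$ and $h_2=\log(d\tilde Q/dQ_j^\varphi)$. By (6) and Lemma C.2, the corresponding divergences are at most $\tau^2$. Lemmas C.1(c) and C.2 give
$$\mathbb Eh_1(X)^2+\mathbb Eh_2(Y)^2\le C\tau^2,\qquad\mathbb E[\varphi(Y)-\varphi(X)]\le\tau^2.$$

By (6) and Lemma C.3(a), the mean of $\nabla\varphi^TW_j\nabla\varphi$ is at most $4\tau^2$ under each of $P_j^\varphi$ and $Q_j^\varphi$. By Lemma C.1, it is at most $C\tau^2$ under each of $\tilde P$ and $\tilde Q$. Because $\varphi$ is quadratic,
$$\varphi(X)-\varphi(Y)=\Big\langle\frac{\nabla\varphi(X)+\nabla\varphi(Y)}2,\ X-Y\Big\rangle.$$
Now (F4) and Lemma C.4 give $\mathrm{Var}(\varphi(X)-\varphi(Y))\le C\tau^2$.

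Finally, $\varphi\in\mathcal B(\nu_j)$ and $r=\tau$. So $r\|\nabla\varphi(X)\|_*$ and $r\|\nabla\varphi(Y)\|_*$ have $L^2$ norm at most $C\tau$.

Let $\mathcal G$ be the event that $\|X-Y\|\le\rho$ and that each of
$$|h_1(X)|,\quad|h_2(Y)|,\quad r\|\nabla\varphi(X)\|_*,\quad r\|\nabla\varphi(Y)\|_*,\quad\varphi(Y)-\varphi(X)$$
is at most $\theta$. Since $\theta/\tau=L/c_0$, facts (F1), (F2) and inequality (5) give $\mathbb P(\mathcal G^c)\le Ce^{-L}$.

**Step 4: the matching inequality for the noisy pair.** Define the following probabilities over the threshold $t$:
$$\begin{aligned}\mathrm{fail}(x)&=\mathbb P_t\big(\varphi(x)-t\le\theta+r\|\nabla\varphi(x)\|_*\big),\\ \mathrm{pass}(y)&=\mathbb P_t\big(t-\varphi(y)>\theta+r\|\nabla\varphi(y)\|_*\big).\end{aligned}$$
By (3), we have $\alpha P_j=ze^{\varphi-h_1}\tilde P$ and $\beta Q_j=ze^{-\varphi-h_2}\tilde Q$. By (6), $z\le C\sqrt{\alpha\beta}$.

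We claim that, on $\mathcal G$,
$$\mathrm{fail}(X)\,e^{\varphi(X)-h_1(X)}\le\big(\mathrm{pass}(Y)+\eta\big)\,e^{-\varphi(Y)-h_2(Y)}.\tag{7}$$
We may assume $\mathrm{fail}(X)>0$. Then $\varphi(X)\le\eta/10+2\theta$ and $\varphi(Y)\le\eta/10+3\theta$. The left exponential is therefore at most $e^{\eta/5+7\theta}\le1+\eta/3$ times the right one. Also, $t$ has density $5/\eta$, so
$$\mathrm{fail}(X)\le\mathbb P_t\big(t\ge\varphi(Y)-3\theta\big)\le\mathbb P_t\big(t>\varphi(Y)+2\theta\big)+\frac{25\theta}\eta\le\mathrm{pass}(Y)+\frac\eta4.$$
As $\mathrm{pass}(Y)\le1$, these two bounds prove (7).

Whether or not $\mathcal G$ holds, the left side of (7) is at most $\exp(1+r\|\nabla\varphi(X)\|_*+|h_1(X)|)$. This variable has second moment at most $C$, by (F1) and (F2). By Cauchy–Schwarz, its expectation on $\mathcal G^c$ is at most $Ce^{-L/2}$.

Let $A'$ be compact. On $\mathcal G$, the event $X\in A'$ implies $Y\in(A')^{+\rho}$. Multiply (7) by $z\mathbf 1\{X\in A'\}$ and take expectations. This gives
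$$\alpha\int_{A'}\mathrm{fail}\,dP_j\le\beta\int_{(A')^{+\rho}}(\mathrm{pass}+\eta)\,dQ_j+C\sqrt{\alpha\beta}\,e^{-L/2}.\tag{8}$$

**Step 5: removing the noise.** Let $X_0\sim P$ and $Y_0\sim Q$ be independent of $\xi$, so that $X_0+\xi\sim P_j$ and $Y_0+\xi\sim Q_j$. The definition of $\Phi$ and (5) give
$$\mathbb E\,P\big(A\setminus G(\Phi)\big)=\mathbb E\big[\mathrm{fail}(X_0+\xi);\,X_0\in A\big]\le\int_{A^{+\rho}}\mathrm{fail}\,dP_j+e^{-L}.$$
In the same way,
$$\begin{aligned}\int_{A^{+2\rho}}(\mathrm{pass}+\eta)\,dQ_j&\le\mathbb E\big[\mathrm{pass}(Y_0+\xi)+\eta;\,Y_0\in A^{+3\rho}\big]+2e^{-L}\\&=\mathbb E\,Q\big(A^{+3\rho}\cap G(-\Phi)\big)+\eta\,Q(A^{+3\rho})+2e^{-L}.\end{aligned}$$
Combine these two bounds with (8) for $A'=A^{+\rho}$. Since
$$3\rho/r\le C\kappa L^3/\tau^3\le C\kappa(L/\eta)^6,$$
inequality (1) follows.

The event $\mathcal G$ is unchanged when we exchange the two classes and negate $\varphi$. The law of $t$ is symmetric. So the same argument proves the second inequality. ∎

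### C.5 Running Time

It remains to implement the $O(L/\tau^2)$ steps of the algorithm.

**The sets $\mathcal B(\nu)$.** Replace $\nu$ in $\|\cdot\|_\nu$ by the empirical measure of $C(d^2+L+\log(1/\tau))$ fresh samples, and take the unit ball. By (F1), the variable $\|\nabla\varphi\|_*^2/\|\varphi\|_\nu^2$ is subexponential with an absolute constant. Apply Bernstein's inequality on a $1/10$-net of the unit sphere of $\|\cdot\|_\nu$, which has $e^{O(d^2)}$ points. It shows that the empirical and true norms agree within a factor $2$, except with probability $\tau^3e^{-L}$.

The same argument applies to the norm $V\mapsto\ell(VV^T)$ in Lemma C.4. The total failure probability is at most $Ce^{-L}$, which the last term of (1) absorbs. We cap the running time and allow an arbitrary output on failure.

**The convex programs.** Take $\varphi=0$ in Lemma C.2. It shows that every tilt used to define a ball has divergence at most $L$ from its untilted Gaussian. Its covariance therefore lies between $e^{-CL}$ and $CL$ times the untilted covariance, and its mean is controlled by Lemma C.1(b).

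Together with the bound on $\ell(N_j)$, this shows that all our convex bodies have inner and outer radii whose logarithms are polynomially bounded. By Cauchy–Schwarz, $J\le-2\log\int\sqrt{dP\,dQ}$, which is at most exponential in the input size. The ellipsoid method [11] thus finds feasible points within $\omega_0$ of each optimum, in time polynomial in the parameters and in $\log(1/\omega_0)$.

**Finite precision.** In the analysis, keep the exact maximizers over the sets actually computed, and take $\omega_0\le\tau^2/10$. By Lemma C.2, the exact tilts have divergence at most $\omega_0$ from the computed ones. By Lemma C.1, the balls built from the computed tilts are valid choices of $\mathcal B(\nu)$. The stopping rules, Step 1 and (6) change only in their absolute constants.

The matrix $W_j$ needs one adjustment. Let $\hat S$ be the sum of the two computed covariances. In the coordinates of Lemma C.1, the map $x_i\mapsto u_i+\lambda_i^{-1/2}x_i$ couples each exact tilt with its computed version. The displacement has second moment matrix at most $C\omega_0\hat S$.

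Choose $\omega_0$ so that also $\ell(\omega_0\hat S)\le1$. A polynomially bounded $\log(1/\omega_0)$ suffices. By the quadratic identity in Step 3, the computed tilts then satisfy the hypothesis of Lemma C.4 with $B+C$ in place of $B$. Apply that lemma to them, add $\omega_0\hat S$ to the resulting matrix, and compose the three Gaussian couplings. This gives the conclusions of Lemma C.4 for the exact tilts, which is all that Section C.4 uses. The proof of Theorem 3.1 is complete. ∎

## D Proof of Theorem 4.1

Let $x\in G(\Phi)$ and $x'\in\mathbb B(x,r)$. In the game that defines $\mathrm{score}_\Phi(x')$, the choice $v=x$ is feasible. Every feasible $u$ satisfies $\|u-x\|\le2r$, so
$$\Phi[u,x]=\Phi(x)+\tfrac12\langle\nabla\Phi(x),u-x\rangle\ge\Phi(x)-r\|\nabla\Phi(x)\|_*>1.$$
Thus $\mathrm{score}_\Phi(x')>1$. If instead $x\in G(-\Phi)$, the choice $u=x$ shows in the same way that $\mathrm{score}_\Phi(x')<-1$.

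Hence, if $x$ is certified through component $a$, then $s_{ab}>0$ at $x'$ for every $b$ with $y_b\ne y_a$. So POLAR outputs $y_a$ at $x'$. ∎

## E Proof of Theorem 4.2

Let $\epsilon=\Gamma r$ and $G_{ab}=G(\Phi_{ab})$. Fix $f$, and let
$$A_a=\{x:f=y_a\text{ on }\mathbb B(x,\epsilon)\}.$$
These sets are Lebesgue measurable, since their complements are analytic. They satisfy $R_f(\epsilon)=\sum_a\pi_aP_a(A_a^c)$.

Every compact $A\subset A_a$ has $A^{+\epsilon}\subset\{f=y_a\}$. For $y_b\ne y_a$, Theorem 3.1 and inner regularity give
$$\pi_a\mathbb E\,P_a(A_a\setminus G_{ab})\le\pi_b\mathbb E\,P_b\big(\{f=y_a\}\cap G_{ba}\big)+\eta\,\pi_bP_b(f=y_a)+C(\pi_a+\pi_b)e^{-L/4}.\tag{9}$$
Summed over ordered pairs, the last terms total at most $Cne^{-L/4}\le\zeta$.

A point drawn from component $a$ that is not certified with label $y_a$ lies in $A_a^c$ or in some $A_a\setminus G_{ab}$. Therefore
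$$\mathbb E\,\mathrm{CertErr}(r)\le R_f(\epsilon)+(1+\eta)\sum_b\pi_b\sum_{a:\,y_a\ne y_b}P_b(f=y_a)+\zeta.$$
Each label occurs at most $m$ times, so the inner sum is at most $mP_b(f\ne y_b)$. This proves (2). The bound for $m=1$ follows from $R_f(0)\le R_f(\epsilon)$.

Now let $n=K=2$, and write $G_1=G_{12}$ and $G_2=G_{21}$. For $b\ne a$ we have $\{f=y_a\}\subset A_b^c$. Split each $G_a^c$ along $A_a$ and apply (9):
$$\mathbb E\,\mathrm{CertErr}(r)\le\sum_a\pi_a\mathbb E\,P_a(A_a^c\setminus G_a)+\sum_b\pi_b\mathbb E\,P_b(A_b^c\cap G_b)+\eta R_f(0)+\zeta.$$
The two sums add up to $R_f(\epsilon)$, which gives the factor $1+\eta$.

The construction calls Theorem 3.1 at most $n^2$ times. A prediction solves at most $n^2$ convex programs to additive error $1$. This gives the running time. ∎

## F Proof of Proposition 4.3

Let $P=\mathcal N(0,I)$, $Q=\mathcal N(0,9I)$ and $s=\sqrt{2\log d}$. The ratio $\|x\|_\infty/s$ tends in probability to $1$ under $P$ and to $3$ under $Q$. Thresholding $\|x\|_\infty$ at $2s$ therefore has vanishing robust risk at radius $s/2$.

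Now let $\Phi(x)=\frac12x^TMx+w^Tx+k$, and put $T=\sum_i(|M_i|^2+w_i^2)^{1/2}$, where $M_i$ is the $i$-th row of $M$. A constant $\Phi$ has certified error at least $1/2$, so assume $T>0$.

Under $P$, the variable $\|\nabla\Phi\|_1$ has mean $T\sqrt{2/\pi}$ and $L^2$ norm at most $T$. The Paley–Zygmund inequality gives $P(\|\nabla\Phi\|_1\ge T/3)\ge1/7$. Moreover,
$$|\mathbb E_P\Phi-\mathbb E_Q\Phi|=4|\mathrm{tr}M|\le4T,\qquad\mathrm{Var}_P\Phi\le T^2,\qquad\mathrm{Var}_Q\Phi\le81T^2.$$
By Chebyshev's inequality, $\Phi$ is within $10T$ of its mean under $P$ and within $90T$ of its mean under $Q$, each with probability at least $99/100$.

Suppose $\mathrm{CertErr}(r)<1/20$. Then $P(G(\Phi))$ and $Q(G(-\Phi))$ both exceed $9/10$. Intersecting the events above gives points $x,y$ with
$$\Phi(x)>rT/3,\qquad\Phi(y)<0,\qquad\Phi(x)-\Phi(y)\le104T.$$
Hence $r<312$. ∎

## G Proof of Corollary 5.1

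Fix the outcome of the construction. Each of $\mathrm{CertErr}(r)$, $R_f(\Gamma r)$ and $R_f(0)$ is the probability of an event in $(x,y)$. Each therefore changes by at most $\gamma$ when the GMM is replaced by $\mathcal D$. Substituting in (2) and using $1+\eta\le2$ gives the claim. ∎
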